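# A Short Proof of the Negative Results for Active Learning with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of both lower bounds of Hanneke and Yang (2010) for proper active learning with convex losses. The rate $1/n$ comes from one identity for Laplace's rule of succession, and no estimate of curvature is needed.

## 1 Introduction

Under bounded noise, choosing which labels to request can greatly speed up learning with the 0-1 loss. Hanneke and Yang (2010) showed that this advantage can disappear when performance is measured by a convex loss. They proved that the minimax excess risk after $n$ label requests is at least $c/n$ in two settings: smooth strictly convex losses with a general function class, and general convex losses with the class of functions $x\mapsto x-t$. They later showed that a convex surrogate can still be useful when the goal is small 0-1 risk (Hanneke and Yang, 2019).

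The original proofs are the closest earlier work, and we know of no simpler ones. Each turns the learner into an estimator of the noise rate, by inverting the map from noise rates to risk minimizers. Three quantitative steps follow. The excess risk is shown to grow quadratically away from the minimizer, the minimizer is shown to move at least linearly with the noise rate, and a minimax bound for estimating a Bernoulli mean is quoted.

Here we dispense with the estimator and with all three steps. The idea is to draw the noise rate uniformly from an interval. Since the risk is affine in the noise rate, a short calculation shows that $n$ labels can shrink the best average excess risk by a factor of at most $n+2$. It then suffices to check that a learner with *no* labels has positive average excess risk. In each setting, this takes one first derivative at one point. We obtain both theorems in full, under weaker assumptions on the loss.

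Several ingredients are borrowed. The point-mass and uniform marginals, the first-order optimality condition, and the reduction to coin tossing are from Hanneke and Yang (2010); such reductions appear earlier in Kääriäinen (2006). Bounding a worst case by an average is standard, and the two facts we use about a coin with uniform bias are due to Bayes (1763) and Laplace (1774). The smoothed count $Q$ in our proof is the one underlying the polynomials of Kantorovich (1930). The best average excess risk is studied, mainly through upper bounds, by Xu and Raginsky (2022). A recent preprint on U-calibration (arXiv:2612.25866, Appendix E.5) bounds a related posterior quantity from below, using curvature and the van Trees inequality. Related inequalities for equally spaced averages of convex functions appear in Bennett and Jameson (2000) and Abramovich, Jameson, and Sinnamon (2004). Our contribution is the use of identity (2) below, together with labels that are independent of the instances.

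Section 2 sets up the model, and Section 3 proves the only lemma. Sections 4 and 5 deduce the two theorems, numbered as in the original paper. Section 6 closes with some remarks.

## 2 Definitions and Notation

Let $\mathcal F$ be a class of real functions on a space $\mathcal X$. Throughout, the *loss* $\ell:\mathbb R\to[0,\infty)$ is convex (hence continuous) and nonincreasing. Given a distribution of $(X,Y)$ on $\mathcal X\times\{-1,+1\}$, the *risk* of $f$ is $R(f)=\mathbb E[\ell(Yf(X))]$, and $R^*=\inf_{f\in\mathcal F}R(f)$.

The data are independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of $(X,Y)$. An *active learning algorithm* sees all the $X_i$ and requests labels $Y_i$ one at a time, adaptively and possibly at random. After $n$ requests it outputs a function $\hat f_n$. All algorithms are *proper*, meaning that $\hat f_n\in\mathcal F$.

For $\eta<1/2$, a label distribution has *$\eta$-bounded noise* if some $f\in\mathcal F$ satisfies
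$$\mathbb P(Y\ne \operatorname{sign}(f(x))\mid X=x)\le\eta\qquad\text{for all }x\in\mathcal X,$$
where $\operatorname{sign}(0)=+1$.

### 2.1 A Family of Label Distributions

Fix a marginal distribution for $X$. For $\nu\in[0,1]$, let $\mathcal D_\nu$ be the distribution under which $Y$ is independent of $X$ and $\mathbb P(Y=-1)=\nu$. Its risk is
$$R_\nu(f)=(1-\nu)\,\mathbb E[\ell(f(X))]+\nu\,\mathbb E[\ell(-f(X))].\tag{1}$$
We assume both expectations are finite for every $f\in\mathcal F$, as they are in Sections 4 and 5. Then $R_\nu(f)$ is affine in $\nu$, and $R^*_\nu=\inf_{f\in\mathcal F}R_\nu(f)$ is concave and bounded.

If some $f\in\mathcal F$ has $f(X)>0$ almost surely, then $\mathcal D_\nu$ has $\eta$-bounded noise whenever $\nu\le\eta<1/2$. On the null set where $f(x)\le0$, we simply define the label to be $\operatorname{sign}(f(x))$.

## 3 A Lower Bound for a Random Noise Rate

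The following lemma compares an arbitrary algorithm with the best choice that can be made without labels.

**Lemma 1.** *Let $0\le a<b\le1$ and $\mu=(a+b)/2$, and suppose $g\in\mathcal F$ minimizes $R_\mu$ over $\mathcal F$. Draw $\nu$ uniformly from $[a,b]$, and then draw the data from $\mathcal D_\nu$. For every active learning algorithm and every $n\ge1$,*
$$\mathbb E[R_\nu(\hat f_n)-R^*_\nu]\ \ge\ \frac{\Delta}{n+2},\qquad\text{where }\ \Delta=\mathbb E[R_\nu(g)-R^*_\nu].$$
*If $g$ minimizes $R_\nu$ only when $\nu=\mu$, then $c=\Delta/4$ is positive, and for every algorithm and every $n\ge 1$, some fixed $\nu\in[a,b]$ gives expected excess risk greater than $c/n$.*

*Proof.* Write $\nu=a+(b-a)P$ with $P$ uniform on $[0,1]$. Abbreviate $r_p=R_{a+(b-a)p}$ and $r^*_p=R^*_{a+(b-a)p}$.

Given $P$, let $B=(B_1,\ldots,B_n)$ be independent Bernoulli$(P)$ variables. Answer the $j$th new label request with $-1$ if $V_j<a+(b-a)B_j$, and with $+1$ otherwise, where the $V_j$ are fresh uniform variables on $[0,1]$. A repeated request receives its earlier answer. Given $P$, each new answer is $-1$ with probability $\nu$, independently of everything the algorithm has seen, exactly as under $\mathcal D_\nu$. Thus we may regard $\hat f_n$ as a function of $(B,W)$, where $W$ is independent of $(P,B)$ and consists of the $X_i$, the $V_j$, and the algorithm's random choices.

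Let $S=B_1+\cdots+B_n$. The integral $\int_0^1p^k(1-p)^m\,dp=k!\,m!/(k+m+1)!$ gives
$$\mathbb P(S=k)=\frac1{n+1}\quad(0\le k\le n),\qquad\quad \mathbb E[P\mid B,W]=\frac{S+1}{n+2}.$$
Take one more independent uniform variable $U$ on $[0,1]$, and put $Q=(S+U)/(n+1)$. By the first formula, $Q$ is uniform on $[0,1]$, just as $P$ is. By the second, and since $(n+1)\mathbb E[Q\mid B,W]=S+\frac12$,
$$(n+2)\,\mathbb E[P\mid B,W]=\tfrac12+(n+1)\,\mathbb E[Q\mid B,W].\tag{2}$$
Given $(B,W)$, the map $p\mapsto r_p(\hat f_n)$ is a fixed affine function. So (2) implies
$$
\begin{aligned}
(n+2)\,\mathbb E[r_P(\hat f_n)]&=\mathbb E[r_{1/2}(\hat f_n)]+(n+1)\,\mathbb E[r_Q(\hat f_n)]\\
&\ge r^*_{1/2}+(n+1)\,\mathbb E[r^*_Q]\\
&=\mathbb E[r_P(g)]+(n+1)\,\mathbb E[r^*_P].
\end{aligned}\tag{3}
$$
The last line uses $r^*_{1/2}=r_{1/2}(g)=\mathbb E[r_P(g)]$. Subtracting $(n+2)\,\mathbb E[r^*_P]$ proves the first claim.

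Under the additional hypothesis, $R_\nu(g)-R_\nu^*>0$ almost surely, so $\Delta>0$. The expected excess risk, averaged over $\nu$, is at least $\Delta/(n+2)>c/n$. It therefore exceeds $c/n$ for some $\nu$. $\square$

## 4 Strictly Convex Losses

Suppose there are a point $x_0\in\mathcal X$ and a number $y>0$ in the interior of $\{f(x_0):f\in\mathcal F\}$ such that $\ell$ is differentiable at $\pm y$, with
$$\ell'(-y)<\ell'(y)<0.$$
Theorem 1 of Hanneke and Yang (2010) assumes that $\ell$ is positive and twice continuously differentiable, with $\ell'<0<\ell''$, and that $[1/2,1]\subseteq\{f(x_0):f\in\mathcal F\}$. Those assumptions imply ours, with $y=3/4$.

**Theorem 1.** *For such $\ell$ and $\mathcal F$, there are a marginal distribution on $\mathcal X$ and constants $\eta\in(0,1/2)$ and $c>0$ with the following property. For every active learning algorithm and every $n\ge1$, some label distribution with $\eta$-bounded noise gives*
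$$\mathbb E[R(\hat f_n)-R^*]>c/n.$$

*Proof of Theorem 1.* Let $X=x_0$ almost surely, and choose $g\in\mathcal F$ with $g(x_0)=y$. By (1), $R_\nu(f)$ is the convex function $(1-\nu)\ell(u)+\nu\ell(-u)$ evaluated at $u=f(x_0)$. Its derivative at $u=y$ is $(1-\nu)\ell'(y)-\nu\ell'(-y)$, which vanishes exactly when $\nu$ equals
$$\mu=\frac{\ell'(y)}{\ell'(y)+\ell'(-y)}\in(0,1/2).$$
Since $y$ is an interior value, $g$ minimizes $R_\nu$ if and only if $\nu=\mu$. Apply Lemma 1 to any interval $[a,b]\subset(0,1/2)$ with $a<b$ and midpoint $\mu$. As $g(x_0)>0$, the noise is bounded by $\eta=b$. $\square$

## 5 Constant-Slope Linear Functions with General Convex Losses

Now let $\mathcal X=\mathbb R$ and
$$\mathcal F=\{f_t:t\in\mathbb R\},\qquad f_t(x)=x-t.$$
Beyond the standing assumptions of Section 2, we require only that $\ell$ is not constant. Theorem 2 of Hanneke and Yang (2010) is the case $\eta=1/4$ of the next result, for losses that also have $\ell(0)>0$, $\ell'(0)<0$, limit $0$ at $+\infty$, and finitely many points of nondifferentiability.

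**Theorem 2.** *For such $\ell$ and $\mathcal F$, and any $\eta\in(0,1/2)$, there are a marginal distribution, uniform on an interval, and a constant $c>0$ with the following property. For every active learning algorithm and every $n\ge1$, some label distribution with $\eta$-bounded noise gives*
$$\mathbb E[R(\hat f_n)-R^*]>c/n.$$

*Proof of Theorem 2.* Some secant of $\ell$ has negative slope, so convexity gives $\ell(x)\to\infty$ as $x\to-\infty$. Fix $s>0$ with $\ell(-s)>\ell(0)$. For $L\ge s$, put
$$\alpha=\ell(-s)-\ell(L-s),\qquad\beta=\ell(s-L)-\ell(s).$$
Then $0<\alpha\le\ell(-s)$, while $\beta\to\infty$ as $L\to\infty$. Fix $L$ so large that $\mu=\alpha/(\alpha+\beta)$ lies in $(0,\eta/2]$.

Let $X$ be uniform on $(0,L)$. By (1), $R_\nu(f_t)$ is convex in $t$, and
$$L\,R_\nu(f_t)=(1-\nu)\int_{-t}^{L-t}\ell(u)\,du+\nu\int_{t-L}^{t}\ell(u)\,du .$$
Since $\ell$ is continuous, the right side is differentiable in $t$. Its derivative at $t=s$ is $(1-\nu)\alpha-\nu\beta$. Hence $f_s$ minimizes $R_\nu$ if and only if $\nu=\mu$. Apply Lemma 1 with $g=f_s$ and $[a,b]=[0,2\mu]$. As $f_0(X)>0$ and $2\mu\le\eta$, the noise is bounded by $\eta$. $\square$

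## 6 Discussion

The factor $n+2$ in Lemma 1 cannot be improved in general. Take the hinge loss $\ell(x)=\max\{1-x,0\}$, the class of constant functions, $[a,b]=[0,1]$, and $n$ odd. Let the algorithm output the majority of $n$ distinct labels. This output minimizes both $r_{1/2}$ and $r_Q$, so (3) holds with equality.

Avoiding curvature estimates matters most in Section 5. The original proof of Theorem 2 uses the inequalities
$$\ell'(t^*-2z)-\ell'(t^*-4z)>\ell'(4z-t^*)-\ell'(2z-t^*)>0$$
for certain $0<t^*<z$. These do not hold as printed for the hinge loss, where the first difference is zero. The proof above needs no such comparison and treats all nonconstant losses alike.

Finally, the argument separates two causes of the lower bound. The rate $1/n$ uses only the fact that the risk is affine in the noise rate. Convexity of the loss serves only to make the optimal function depend on that rate while it stays below $1/2$. In Section 5 this happens because $\beta\to\infty$, which is the influence of distant noisy points that Hanneke and Yang identified.

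## References

Abramovich, S., Jameson, G., and Sinnamon, G. (2004). Inequalities for averages of convex and superquadratic functions. *Journal of Inequalities in Pure and Applied Mathematics*, **5**(4), Article 91.

Bayes, T. (1763). An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions of the Royal Society of London*, **53**, 370–418.

Bennett, G. and Jameson, G. (2000). Monotonic averages of convex functions. *Journal of Mathematical Analysis and Applications*, **252**, 410–430.

Hanneke, S. and Yang, L. (2010). Negative results for active learning with convex losses. In *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*, 321–325.

Hanneke, S. and Yang, L. (2019). Surrogate losses in passive and active learning. *Electronic Journal of Statistics*, **13**, 4646–4708.

Kääriäinen, M. (2006). Active learning in the non-realizable case. In *Proceedings of the 17th International Conference on Algorithmic Learning Theory*.

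Kantorovich, L. V. (1930). Sur certains développements suivant les polynômes de la forme de S. Bernstein, I, II. *Comptes Rendus de l'Académie des Sciences de l'URSS*, 563–568, 595–600.

Laplace, P.-S. (1774). Mémoire sur la probabilité des causes par les évènements. *Mémoires de Mathématique et de Physique présentés à l'Académie Royale des Sciences*, **6**, 621–656.

*Near-optimal regret in U-calibration for every proper loss* (2026). Preprint, arXiv:2612.25866.

Xu, A. and Raginsky, M. (2022). Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory*, **68**. arXiv:2012.14868.
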